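# Consistency Thresholds for Selection of Variables in High-dimensional Two-Group Discriminant Analysis with an Arbitrary Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with the limits of variable selection for two normal populations whose common covariance matrix is unknown and unrestricted. The dimension $p$, the group sizes and an upper bound $s$ on the number of true variables are proportional to the total sample size $n$, and $p$ may exceed $n$. The only signal condition is that deleting one true variable from the full set lowers the squared Mahalanobis distance $\Delta^2$ by at least $\kappa(1+\Delta^2)$. Apart from boundary values of the limiting ratios, there are three regions. If $\min(2s,p)<n$, the smallest $\kappa$ permitting uniformly consistent selection is of order $(\log n)/n$. If $s<n<\min(2s,p)$, such selection is possible if and only if $\sqrt n\,\kappa\to\infty$. If $s>n$, it is impossible. It follows that the exponent $1/2$ conjectured by Fujikoshi and Sakurai can be lowered to $0$ in the first region, and is the exact threshold for all criteria in the second. Criteria of AIC or BIC type are not uniformly consistent whenever $\kappa\to0$. The same thresholds hold for normal linear regression. Our criteria for $p>n$ use the values of $s$ and $\kappa$, and are not claimed to be computationally efficient.

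*AMS 2000 subject classification:* primary 62H30; secondary 62C20

*Key Words and Phrases:* Consistency, Discriminant analysis, High-dimensional framework, Phase transition, Selection of variables, Test-based criterion.

## 1. Introduction

This paper deals with the problem of finding the variables that have nonzero coefficients in the linear discriminant function of two normal populations. Fujikoshi and Sakurai (2018), following Nishii et al. (1988), studied a test-based criterion (TC), which retains a variable when its deletion from the full set is significant. Oda et al. (2020) treated canonical discriminant analysis.

An attractive feature of the theory of Fujikoshi and Sakurai is that it needs no condition on the eigenvalues of the covariance matrix. What matters is the loss of squared Mahalanobis distance caused by deleting a single true variable. They allowed the number of true variables and $\Delta^2$ to be of order $p$, with losses of order $p^b$. They obtained consistency for $b>3/4$ and conjectured that $b>1/2$ is enough. Their framework is $p/n\to c\in(0,\infty)$, but TC exists only for $p\le n-2$, and larger $p$ was examined by simulation. This leaves a basic question: when does a condition on single deletions allow the true variables to be found by any method?

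Earlier results for $p>n$ do not answer this question. Sample size bounds were given by Kolar and Liu (2015) for discriminant analysis, and by Wainwright (2009) and Gao and Aragam (2025) for regression. Their sufficient conditions involve eigenvalue-type quantities, or losses that grow with the number of omitted variables. Under a condition on single deletions, omitting many true variables may cost no more than omitting one. Misra et al. (2020) avoided eigenvalue conditions in Gaussian graphical models. In our notation their bound requires a sample size of order $s(\log p)/\kappa$, which is not available when $s$ is proportional to $n$.

In this paper we answer the question for all limiting values of $p/n$ and $s/n$ off the boundaries between three regions. The main finding is a transition at $2s=n$ when $p>n$. There the required signal jumps from order $(\log n)/n$ to order $n^{-1/2}$, although the true model can be fitted on both sides. The number $2s$ is familiar from uniqueness of sparse solutions (Donoho and Elad 2003), and a squared signal of order $n^{-1/2}$ from signal detection (Ingster et al. 2010). To our knowledge, this transition in the selection problem is new. The main tool is a bound on the Vapnik–Chervonenkis (VC) dimension of a family of competing subsets, each of which may be supported by a different covariance matrix.

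The paper proceeds as follows. Section 2 gives the notation and two new test-based criteria. Section 3 states the thresholds. Section 4 shows that information criteria do not attain them, and Section 5 treats regression. Section 6 contains concluding remarks. The proofs are collected in the Appendix.

## 2. Test-based Criteria

Let $\boldsymbol y^{(i)}_1,\dots,\boldsymbol y^{(i)}_{n_i}$ be independent samples from $\mathrm N_p(\boldsymbol\mu^{(i)},\boldsymbol\Sigma)$, $i=1,2$. Put
$$n=n_1+n_2,\quad N=n-1,\quad g^2=n_1n_2/n,\quad \boldsymbol\delta=\boldsymbol\mu^{(1)}-\boldsymbol\mu^{(2)},\quad \boldsymbol\beta=\boldsymbol\Sigma^{-1}\boldsymbol\delta .$$
The true subset of $\omega=\{1,\dots,p\}$ is $j_*=\{i:\beta_i\ne0\}$. For $j\subset\omega$, let $\Delta_j$ and $D_j$ be the population and sample Mahalanobis distances based on the variables in $j$. Write $\Delta=\Delta_\omega$ and $(-i)=\omega\setminus\{i\}$. We measure the contribution of the $i$th variable by
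$$\kappa_i=\frac{\Delta^2-\Delta^2_{(-i)}}{1+\Delta^2}=\frac{\beta_i^2}{(\boldsymbol\Sigma^{-1})_{ii}(1+\Delta^2)}.\tag{2.1}$$
For $s\le p$ and $0<\kappa<1$, let $\mathcal P(s,\kappa)$ be the set of all parameters with
$$\boldsymbol\Sigma\text{ positive definite},\qquad 1\le|j_*|\le s,\qquad \kappa_i\ge\kappa\ \text{ for all } i\in j_*.$$

It is convenient to write the data in regression form. An orthogonal transformation of the observations gives an $N\times p$ matrix $\mathbf X_0$ with independent rows. Its first row is $g(\bar{\boldsymbol y}^{(1)}-\bar{\boldsymbol y}^{(2)})'$. The other $n-2$ rows are $\mathrm N_p(\mathbf 0,\boldsymbol\Sigma)$, with sum of squares and products $(n-2)\mathbf S$, where $\mathbf S$ is the pooled sample covariance matrix. Let $\mathbf O$ be an independent, uniformly distributed $N\times N$ orthogonal matrix. Let $\boldsymbol z$ be its first column, and put $\mathbf X=N^{-1/2}\mathbf O\mathbf X_0$.

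Let $\mathbb R^j$ be the space of $p$-vectors vanishing outside $j$. For $|j|\le n-2$, let $\mathbf H_j$ be the orthogonal projection onto $\mathbf X\mathbb R^j$. Define the least squares coefficient $\hat{\boldsymbol v}_j(\boldsymbol t)\in\mathbb R^j$ of $\boldsymbol t\in\mathbb R^N$ by $\mathbf X\hat{\boldsymbol v}_j(\boldsymbol t)=\mathbf H_j\boldsymbol t$. Then
$$\mathrm{RSS}_j=\|(\mathbf I-\mathbf H_j)\boldsymbol z\|^2=\frac{n-2}{n-2+g^2D_j^2}.\tag{2.2}$$
For $p\le n-2$, the criterion of Fujikoshi and Sakurai (2018) is
$$\mathrm{TC}_d=\{i\in\omega:\ n\log(\mathrm{RSS}_{(-i)}/\mathrm{RSS}_\omega)>d\}.$$

For larger $p$ we test a collection of candidate parameters, in the spirit of estimation by tests (see Birgé 2006). Fix an integer $m\ge s$, and let $\kappa_0=\varepsilon_0\kappa$. The constants $\varepsilon_0\le1$ and $L\ge1$ are given by Lemma A1. A pair $\theta=(\boldsymbol v,\sigma)$, where $\boldsymbol v\in\mathbb R^p$ has support $j(\theta)$, is called a *candidate* if it satisfies the following conditions.

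C1: $1\le|j(\theta)|\le s$ and $1\le\sigma\le L$.

C2: There is a positive definite matrix $\boldsymbol\Gamma$ such that
$$\boldsymbol u'\boldsymbol\Gamma\boldsymbol u\le\|\mathbf X\boldsymbol u\|^2\quad\text{for all }\boldsymbol u\in\mathcal U(\boldsymbol v)=\bigcup_{|j|\le m}(\mathbb R\boldsymbol v+\mathbb R^j),$$
and $v_i^2\ge\kappa_0\sigma^2(\boldsymbol\Gamma^{-1})_{ii}$ for all $i\in j(\theta)$.

The set of candidates depends on $\mathbf X$ only. For $i\in j$, let $\lambda_{j,i}=\max\{|u_i|:\boldsymbol u\in\mathbb R^j,\ \|\mathbf X\boldsymbol u\|\le1\}$, the usual standard error factor in model $j$. Since C2 gives $\lambda_{j,i}^2\le(\boldsymbol\Gamma^{-1})_{ii}$, every candidate satisfies
$$|v_i|\ge\sigma\sqrt{\kappa_0}\,\lambda_{j,i}\qquad(i\in j\cap j(\theta),\ |j|\le m).\tag{2.3}$$
With $\alpha=L\{8(\log p)/n\}^{1/2}$, define
$$Q_j=\{\boldsymbol q\in\mathbb R^j:|q_i|\le\alpha\lambda_{j,i},\ i\in j\},\qquad \mathrm{dist}_j(\boldsymbol u)=\min_{\boldsymbol q\in Q_j}\|\mathbf X(\boldsymbol u-\boldsymbol q)\| .$$

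Let $\hat\sigma^2=\min_{|j|\le m}\mathrm{RSS}_j$, and let $\sigma_0$ be the integer power of 2 in $(\hat\sigma/2,\hat\sigma]$. Each criterion below assigns an acceptance region $A(\theta)\subset\mathbb R^N$ to every candidate. It selects the common support of the candidates with $\boldsymbol z/\sigma_0\in A(\theta)$. If there are no such candidates, or their supports differ, it selects the empty set. The sets involved are semialgebraic, so the criteria are measurable. They do not depend on $\mathbf O$.

**The criterion TCU, based on unions of subsets.** Take $m=2s$. For a candidate $\theta=(\boldsymbol v,\sigma)$ with support $j$, and for $f\subset\omega\setminus j$, define
$$\rho_\theta(f)=\inf\|\mathbf X\boldsymbol u\| .$$
The infimum is over all candidates $\tilde\theta=(\tilde{\boldsymbol v},\tilde\sigma)$ with $j(\tilde\theta)\setminus j=f$, and all $\boldsymbol u\in\mathbb R^{j\cup f}$ with $|u_i|\ge|\tilde v_i|/2$ for $i\in f$. The infimum of an empty set is $\infty$. The acceptance region is
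$$A(\theta)=\left\{\boldsymbol t:\ \mathrm{dist}_{j\cup f}\big(\hat{\boldsymbol v}_{j\cup f}(\boldsymbol t-\mathbf X\boldsymbol v)\big)\le\rho_\theta(f)/4\ \text{ whenever }\rho_\theta(f)<\infty\right\}.\tag{2.4}$$
Tests in the union of two subsets were also used by Misra et al. (2020). Here the tolerance adapts to the competing subset.

**The criterion TCR, based on residual variances.** When $2s>n$, the union of two subsets may be too large to fit. Take $m=s$, and for $|j|\le s$ put
$$\boldsymbol r_j(\theta)=(\mathbf I-\mathbf H_j)\mathbf X\boldsymbol v,\qquad R_j(\theta)=\left\{\sigma^2+\frac{\|\boldsymbol r_j(\theta)\|^2}{1-|j|/N}\right\}^{1/2},\qquad \hat R_j(\boldsymbol t)=\frac{\|(\mathbf I-\mathbf H_j)\boldsymbol t\|}{(1-|j|/N)^{1/2}}.$$
Let $V_l=\exp\{(10/9)^l\}$, and let $K$ be the least $l$ with $V_l\ge3p$. With $\varepsilon=10^{-4}/L$ and $\eta_l=\kappa_0V_l$, set
$$\tau_l=\varepsilon2^{-l}\min(\eta_{l-1},\eta_{l-1}^{1/2}),\qquad \nu_l=\varepsilon2^{-l}\eta_{l-1}^{1/2}\qquad(l=1,\dots,K).$$

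We construct the regions downwards, starting from $A_K(\theta)=\mathbb R^N$. Given the regions $A_l$, two candidates are *$l$-adjacent* if their regions $A_l$ intersect. Let $\mathcal L_l(\theta)$ be the family of supports of the candidates reached from $\theta$ in at most $2^l$ steps of $l$-adjacency, including $\theta$ itself. Then $A_{l-1}(\theta)$ consists of those $\boldsymbol t\in A_l(\theta)$ for which
$$|\hat R_j(\boldsymbol t)-R_j(\theta)|\le\tau_l,\qquad \mathrm{dist}_j\big(\hat{\boldsymbol v}_j(\boldsymbol t-\mathbf X\boldsymbol v)\big)\le\nu_l\qquad\text{for all }j\in\mathcal L_l(\theta).\tag{2.5}$$
Finally, $A(\theta)=A_0(\theta)$.

Each round reduces the VC dimension of the family of competitors, which permits sharper tests in the next round. The families $\mathcal L_l(\theta)$ do not depend on $\boldsymbol z$, so the same observations can be used in every round.

## 3. Consistency under High-dimensional Framework

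We work under the following assumption.

A1 (The high-dimensional framework): $n\to\infty$, $\ p/n\to c\in(0,\infty)$, $\ s/n\to a\in(0,c]$, and $n_i/n\to k_i>0$ $(i=1,2)$.

The signal bound $\kappa$ may depend on $n$. A criterion $\hat j$, possibly randomized, is *uniformly consistent* if
$$\inf_{\mathcal P(s,\kappa)}P(\hat j=j_*)\to1 .$$
We distinguish three regions:
$$\text{I}:\ \min(2a,c)<1,\qquad\quad \text{II}:\ a<1<\min(2a,c),\qquad\quad \text{III}:\ a>1.$$

Consistency of TCU and TCR will be shown along the following outline. Let $\boldsymbol e$ be uniform on the unit sphere of the hyperplane orthogonal to $\mathbf X\boldsymbol v$. We prove the two statements below, where $\mathbf X$ is regarded as fixed.

[F1]: For large $n$, $A(\theta)\cap A(\tilde\theta)\neq\emptyset$ implies $j(\theta)=j(\tilde\theta)$.

[F2]: $P\{\mathbf X\boldsymbol v+\sigma\boldsymbol e\notin A(\theta)\}\to0$, uniformly in $\mathbf X$ and in the candidate $\theta$.

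By Lemma A1, these imply uniform consistency.

**Theorem 3.1.** *Suppose that A1 holds and $\min(2a,c)<1$. There is a constant $C$, depending only on $a,c,k_1,k_2$, with the following properties.*

1. *If $c<1$, then $\mathrm{TC}_d$ is uniformly consistent whenever $C\log n\le d\le n\kappa/C$.*
2. *If $2a<1$, then TCU is uniformly consistent whenever $\kappa\ge C(\log n)/n$.*
3. *If $\kappa\le(\log n)/(4n)$, no criterion is uniformly consistent.*

Parts 1 and 3 follow from standard arguments, and are included to complete the picture. Part 2 shows that the order of signal sufficient for $p<n$ remains sufficient for arbitrarily large $c$, as long as $2a<1$. The next theorem is our main result.

**Theorem 3.2.** *Suppose that A1 holds and $a<1<\min(2a,c)$. Then a uniformly consistent criterion exists if and only if $\sqrt n\,\kappa\to\infty$. In that case TCR is uniformly consistent.*

The reason for the jump is as follows. Two disjoint subsets may carry almost the same discriminant score, with residual variances differing by a relative amount of order $\kappa$. If their union can be fitted, the common noise cancels in the comparison. If it cannot, the two residual variances can be compared only with an error of order $n^{-1/2}$. The sufficiency part says that this obstruction, which involves just two subsets, is the only one. The exponentially many other subsets do not cost even a logarithmic factor.

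**Theorem 3.3.** *Suppose that $s\ge n+1$ and $p\ge n+2$, as is the case for large $n$ in region III. Then, for every $\kappa<1$ and every criterion, $\inf_{\mathcal P(s,\kappa)}P(\hat j=j_*)\le1/2$.*

All three lower bounds remain valid when $\Delta$ is fixed at any prescribed value with $\Delta\ge1$ and $\Delta^2/(1+\Delta^2)>\kappa$. Taking $\Delta^2=p$ and $\kappa=p^b/(1+p)$, we obtain the following statement on the scale of Fujikoshi and Sakurai (2018).

**Corollary 3.1.** *Suppose that A1 holds and $0<b<1$. Consider all parameters with $1\le|j_*|\le s$, $\Delta^2\le p$ and $\Delta^2-\Delta^2_{(-i)}\ge p^b$ for $i\in j_*$. A criterion that is uniformly consistent over this class exists*

- *for every $b$ in region I;*
- *if and only if $b>1/2$ in region II;*
- *for no $b$ in region III.*

*When $c<1$, one may use $\mathrm{TC}_d$ with $d=n^r$, $0<r<b$.*

The rate in region II and the impossibility in region III are caused by not knowing $\boldsymbol\Sigma$. Indeed, the $i$th coordinate of $\boldsymbol\Sigma^{-1}(\bar{\boldsymbol y}^{(1)}-\bar{\boldsymbol y}^{(2)})$ is $\mathrm N(\beta_i,(\boldsymbol\Sigma^{-1})_{ii}/g^2)$. If $\boldsymbol\Sigma$ were known, thresholding these coordinates would be consistent for $\kappa\ge C(\log n)/n$ in every region.

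## 4. Information Criteria

One might expect an exhaustive search with a suitable penalty to attain these thresholds. The following result shows that it does not, even if $|j_*|$ is known.

**Theorem 4.1.** *Suppose that A1 holds and $\kappa\to0$. There is a sequence of parameters in $\mathcal P(s,\kappa)$ along which, with probability tending to one, some $j$ with $|j|=|j_*|$ has $\mathrm{RSS}_j<\mathrm{RSS}_{j_*}$. Consequently, no criterion minimizing $n\log\mathrm{RSS}_j$ plus a function of $|j|$ is uniformly consistent.*

This covers AIC and BIC. In particular, for $c<1$ the criterion TC, which was introduced to save computation, is consistent for signals at which every such exhaustive search fails.

## 5. Linear Regression

Suppose that we observe $n$ independent copies of a nonsingular normal vector $(y_0,\boldsymbol y')'$. Let $j_*$ be the support of the regression coefficient of $y_0$ on $\boldsymbol y$. We may take $\mathrm{Var}(y_0)=1$ and write $\boldsymbol y\mid y_0\sim\mathrm N_p(\boldsymbol\mu+\boldsymbol\delta y_0,\boldsymbol\Sigma)$. The regression coefficient is then $\boldsymbol\beta/(1+\Delta^2)$. Also, $\kappa_i$ in (2.1) is exactly the squared partial correlation between $y_0$ and $y_i$ given the other variables.

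**Corollary 5.1.** *Let $p/n\to c\in(0,\infty)$ and $s/n\to a\in(0,c]$. Theorems 3.1–3.3 hold for this regression model, with $\boldsymbol z$ the normalized centered response and $\mathbf X$ the centered regressors divided by $\sqrt N$. Thus the threshold for the smallest nonzero absolute partial correlation is of order $\{(\log n)/n\}^{1/2}$ in region I and $n^{-1/4}$ in region II.*

## 6. Concluding Remarks

We have determined when a condition on single deletions permits consistent selection for normal populations with an arbitrary covariance matrix, with $p$ and $s$ proportional to $n$. The answer depends on whether the sample can accommodate the union of two competing models, only one model, or not even one. The exponent $1/2$ conjectured for TC is not a barrier where TC is defined. It is a barrier for every criterion in region II.

The boundaries between the regions, the best constant in region I and non-normal populations are not treated here. The criteria TCU and TCR establish what is statistically possible, and we have no polynomial-time implementation of them. Evidence of computational difficulty in related regression problems is given by Buhai et al. (2024) and Kelner et al. (2024).

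## Appendix: Proofs

Throughout, $n$ is sufficiently large. The letter $C$ denotes constants depending only on $a,c,k_1,k_2$, and $\asymp$ denotes equality up to such constants.

### A1. Preliminary Lemmas

We use the following known results.

**(K1)** Let $\boldsymbol e$ be uniform on the unit sphere of a space of dimension $n-2$, with $n\ge8$. If $\phi$ is 1-Lipschitz with median $\phi_0$, then $P\{\phi(\boldsymbol e)>\phi_0+y\}\le e^{-ny^2/4}$ (Lévy's inequality; Milman and Schechtman 1986).

**(K2)** The smallest singular value of an $M\times q$ standard normal matrix, $2\le q\le M$, is at most $x\sqrt M$ with probability at most $\{eMx/(M-q+1)\}^{M-q+1}$ (Halko et al. 2011, Proposition A.3).

**(K3)** A family of subsets of $\omega$ with VC dimension at most $V$ has at most $(p+1)^V$ members (Sauer's lemma). For $0<x\le1$, it contains a net of radius $xp$ in Hamming distance with at most $e(V+1)(2e/x)^V$ members (Haussler 1995).

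**(K4)** For independent random signs $\epsilon_i$ and a bounded set $T$, we have $\mathrm E\sup_{\boldsymbol u\in T}\sum_i\epsilon_i|u_i|\le\mathrm E\sup_{\boldsymbol u\in T}\sum_i\epsilon_iu_i$ (Boucheron et al. 2013, Theorem 11.6).

**(K5)** For a standard normal vector $\boldsymbol\xi$ and a symmetric matrix $\mathbf A$ with $\|\mathbf A\|\le1$ and rank at most $q$, we have $P\{|\boldsymbol\xi'\mathbf A\boldsymbol\xi-\mathrm{tr}\,\mathbf A|>2\sqrt{qx}+2x\}\le2e^{-x}$ (Boucheron et al. 2013, Example 2.12).

**Lemma A1.** *Suppose that A1 holds and $n\kappa\to\infty$. Let $m$ be one of $s,2s,p$, with $\lim m/n<1$. For every parameter in $\mathcal P(s,\kappa)$ we can write*
$$\boldsymbol z=\mathbf X\boldsymbol v_*+\sigma_*\boldsymbol e,\tag{A.1}$$
*where $\boldsymbol v_*$ is a nonzero multiple of $\boldsymbol\beta$. Given $(\mathbf X,\boldsymbol v_*,\sigma_*)$, the vector $\boldsymbol e$ is uniform on the unit sphere of $(\mathbf X\boldsymbol v_*)^\perp$. There are constants $\varepsilon_0$ and $L$ such that $(\boldsymbol v_*/\sigma_0,\sigma_*/\sigma_0)$ is a candidate with probability tending to one, uniformly over $\mathcal P(s,\kappa)$. Consequently, [F1] and [F2] imply uniform consistency.*

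*Proof.* We have $\sqrt N\mathbf X=g\boldsymbol z\boldsymbol\delta'+\mathbf E$, where $\mathbf E$ is independent of $\boldsymbol z$ and has independent $\mathrm N_p(\mathbf 0,\boldsymbol\Sigma)$ rows. The vector $\boldsymbol\xi=\mathbf E\boldsymbol\beta/\Delta$ is standard normal and independent of $\mathbf E_\perp=\mathbf E-\boldsymbol\xi\boldsymbol\delta'/\Delta$. Put
$$\boldsymbol x=\sqrt N\mathbf X\boldsymbol\beta/\Delta=g\Delta\boldsymbol z+\boldsymbol\xi,\qquad\text{so that}\qquad\sqrt N\mathbf X=\boldsymbol x\boldsymbol\delta'/\Delta+\mathbf E_\perp .$$
Decompose $\boldsymbol z=t\boldsymbol x+\sigma_*\boldsymbol e$, where $\boldsymbol e$ is a unit vector orthogonal to $\boldsymbol x$ and $\sigma_*>0$. The law of $(\boldsymbol z,\boldsymbol x)$ is invariant under simultaneous rotations, and $\mathbf E_\perp$ is independent of this pair. This gives (A.1) and the conditional law of $\boldsymbol e$, with $\boldsymbol v_*=t\sqrt N\boldsymbol\beta/\Delta$.

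Let $\xi_0=\boldsymbol z'\boldsymbol\xi$ and $\boldsymbol\xi_\perp=\boldsymbol\xi-\xi_0\boldsymbol z$. Then
$$\|\boldsymbol x\|^2=(g\Delta+\xi_0)^2+\|\boldsymbol\xi_\perp\|^2,\qquad t=\frac{g\Delta+\xi_0}{\|\boldsymbol x\|^2},\qquad\sigma_*^2=\frac{\|\boldsymbol\xi_\perp\|^2}{\|\boldsymbol x\|^2}.$$
Since $g^2\Delta^2\ge g^2\kappa\to\infty$, with probability tending to one we have $g\Delta+\xi_0\asymp g\Delta$ and $\|\boldsymbol\xi_\perp\|^2\asymp n$. Hence
$$\sigma_*^2\asymp\frac1{1+\Delta^2},\qquad \frac{v_{*i}^2}{\sigma_*^2}\asymp\frac{\beta_i^2}{1+\Delta^2}=\kappa_i(\boldsymbol\Sigma^{-1})_{ii}.\tag{A.2}$$

The set $\mathcal U(\boldsymbol\beta)$ is covered by at most $2^p$ fixed subspaces, each of dimension between 2 and $m+1$. Apply (K2) to each of them with $M=n-2$. Here $M-q+1$ is at least a fixed fraction of $n$, so a sufficiently small constant $x$ overcomes the factor $2^p$. Thus there is a constant $\varepsilon_1>0$ such that, with probability tending to one,
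$$\|\mathbf X\boldsymbol u\|^2\ge\frac{n-2}N\boldsymbol u'\mathbf S\boldsymbol u\ge\varepsilon_1\boldsymbol u'\boldsymbol\Sigma\boldsymbol u\qquad(\boldsymbol u\in\mathcal U(\boldsymbol\beta)).\tag{A.3}$$
By (A.2) and (A.3), C2 holds with $\boldsymbol\Gamma=\varepsilon_1\boldsymbol\Sigma$ if $\varepsilon_0$ is small enough.

Let $\bar{\boldsymbol\delta}=\bar{\boldsymbol y}^{(1)}-\bar{\boldsymbol y}^{(2)}$. With probability tending to one, $\bar{\boldsymbol\delta}'\boldsymbol\Sigma^{-1}\bar{\boldsymbol\delta}\le2\Delta^2+4p/g^2$. Then (A.3) gives $D_j^2\le C(1+\Delta^2)$ for all $|j|\le m$. By (2.2) and (A.2), $\hat\sigma\ge\sigma_*/C$. Also $\hat\sigma^2\le\mathrm{RSS}_{j_*}\le\sigma_*^2$. This proves C1 for a suitable $L$.

Finally, condition on $(\mathbf X,\boldsymbol v_*,\sigma_*)$. At most $1+\log_2L$ powers of two lie in $[\sigma_*/L,\sigma_*]$. Apply [F2] for each of them that makes the rescaled true pair a candidate. With probability tending to one, the true candidate is accepted, and by [F1] the selected subset is $j_*$. $\square$

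The next lemma extends the classical margin bound for the VC dimension (see Bartlett and Shawe-Taylor 1999). The new point is that each subset has its own matrix $\boldsymbol\Gamma$ and its own scale for every coordinate.

**Lemma A2.** *Let $\mathcal F$ be a family of subsets of $\Omega\subset\omega$. To each $f\in\mathcal F$ attach a candidate $\theta^f=(\boldsymbol v^f,\sigma^f)$ with $f\subset j(\theta^f)$. Suppose that for every $f_0\in\mathcal F$ there is a vector $\boldsymbol u_0$ with the following property: for every $f\in\mathcal F$, some $\boldsymbol u$ satisfies*
$$\boldsymbol u-\boldsymbol u_0\in\mathcal U(\boldsymbol v^{f_0}),\quad\|\mathbf X(\boldsymbol u-\boldsymbol u_0)\|^2\le\eta,\quad u_i=0\ \ (i\in\Omega\setminus f),\quad|u_i|\ge|v_i^f|/2\ \ (i\in f).$$
*Then the VC dimension of $\mathcal F$ is at most $256\eta/\kappa_0$.*

*Proof.* Let $B\subset\Omega$ be a nonempty shattered set. For $\epsilon\in\{-1,1\}^B$, choose $f(\epsilon)\in\mathcal F$ with $f(\epsilon)\cap B=\{i:\epsilon_i=1\}$. Let $\epsilon$ be uniformly distributed, and let $m_i>0$ be a median of $|v_i^{f(\epsilon)}|$ given $\epsilon_i=1$.

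The expected number of $i\in B$ with $\epsilon_i=1$ and $|v_i^{f(\epsilon)}|\le m_i$ is at least $|B|/4$. So there are a fixed $f_0\in\mathcal F$ and a set $B_0\subset B\cap f_0$ such that $|B_0|\ge|B|/4$ and $|v_i^{f_0}|\le m_i$ on $B_0$. The matrix $\boldsymbol\Gamma$ of $\theta^{f_0}$ then satisfies $(\boldsymbol\Gamma^{-1})_{ii}\le m_i^2/\kappa_0$ on $B_0$.

Let $\boldsymbol u(\epsilon)$ be the vector provided for the pair $(f_0,f(\epsilon))$. By C2 it lies in the ellipsoid $T=\{\boldsymbol u:(\boldsymbol u-\boldsymbol u_0)'\boldsymbol\Gamma(\boldsymbol u-\boldsymbol u_0)\le\eta\}$. Further, $u_i(\epsilon)=0$ if $\epsilon_i=-1$, while $|u_i(\epsilon)|\ge m_i/2$ with conditional probability at least $1/2$ if $\epsilon_i=1$. Therefore, by (K4),
$$\frac{|B_0|}8\le\mathrm E\sum_{i\in B_0}\frac{\epsilon_i|u_i(\epsilon)|}{m_i}\le\mathrm E\sup_{\boldsymbol u\in T}\sum_{i\in B_0}\frac{\epsilon_iu_i}{m_i}\le\Big\{\eta\sum_{i\in B_0}\frac{(\boldsymbol\Gamma^{-1})_{ii}}{m_i^2}\Big\}^{1/2}\le\Big(\frac{\eta|B_0|}{\kappa_0}\Big)^{1/2}.$$
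Thus $|B|\le4|B_0|\le256\eta/\kappa_0$. $\square$

**Lemma A3.** *Fix $\mathbf X$ such that any $m$ or fewer columns are linearly independent. Let $\boldsymbol e$ be uniform on the unit sphere of a hyperplane of $\mathbb R^N$, and let $0<\sigma\le L$.*

1. *For $|j|\le m$, we have $P\{\hat{\boldsymbol v}_j(\sigma\boldsymbol e)\notin Q_j\}\le2/p$. Also, for $y>0$,*
$$P\{\mathrm{dist}_j(\hat{\boldsymbol v}_j(\sigma\boldsymbol e))>Ly\}\le e^{-ny^2/4}.$$
2. *Let $\mathcal F$ be a family of subsets of size at most $m$ and of VC dimension at most $V$, and let $t\ge V\ge1$. With probability at least $1-Ce^{-t}$,*
$$\max_{j\in\mathcal F}\left|\boldsymbol e'\mathbf H_j\boldsymbol e-|j|/N\right|\le C\left\{\sqrt{t/n}+t(\log p)^2/n\right\}.$$

*Proof.* (1) The $i$th coordinate of $\hat{\boldsymbol v}_j(\boldsymbol e)$ is $\lambda_{j,i}$ times the inner product of $\boldsymbol e$ with a unit vector. The first bound follows from (K1) and a union bound. The distance in the second bound is an $L$-Lipschitz function of $\boldsymbol e$. It has median zero by the first bound, so (K1) applies again.

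(2) The assertion is trivial for $t\ge N/100$, so let $t<N/100$. Write $\boldsymbol e=\mathbf P\boldsymbol\xi/\|\mathbf P\boldsymbol\xi\|$, where $\mathbf P$ projects onto the hyperplane and $\boldsymbol\xi$ is standard normal. Put
$$Z_j=\boldsymbol\xi'\mathbf P\mathbf H_j\mathbf P\boldsymbol\xi-\mathrm{tr}(\mathbf P\mathbf H_j\mathbf P).$$
The matrix $\mathbf H_j-\mathbf H_f$ has norm at most one. Comparison with $\mathbf H_{j\cap f}$ shows that its rank is at most $|j\triangle f|$.

For $l=0,1,\dots,\lceil\log_2p\rceil+1$, take a net of $\mathcal F$ of radius $2^{-l}p$. By (K3) it has at most $e^{CV(l+1)}$ members, and the last net is $\mathcal F$ itself. Link each member of a net to a nearest member of the preceding net, and link the first net to the empty set. Apply (K5) to every link of level $l$, with $x$ a sufficiently large multiple of $t(l+1)$. With probability at least $1-Ce^{-t}$,
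$$\max_{j\in\mathcal F}|Z_j|\le C\sum_l\left\{\sqrt{2^{-l}pt(l+1)}+t(l+1)\right\}\le C\left\{\sqrt{pt}+t(\log p)^2\right\}.$$
Now $|j|-1\le\mathrm{tr}(\mathbf P\mathbf H_j\mathbf P)\le|j|$. By (K5), outside an event of probability $2e^{-t}$ we have $\|\mathbf P\boldsymbol\xi\|^2\ge N/2$ and $\big|\|\mathbf P\boldsymbol\xi\|^2-N\big|\le C\sqrt{Nt}$. The assertion follows. $\square$

### A2. Proof of Theorem 3.1, Parts 1 and 2

*Part 1.* Take $m=p$ in Lemma A1, and write $\hat{\boldsymbol v}=\hat{\boldsymbol v}_\omega(\boldsymbol z)$. We have
$$\frac{\mathrm{RSS}_{(-i)}}{\mathrm{RSS}_\omega}=1+\frac{\hat v_i^2}{\lambda_{\omega,i}^2\,\mathrm{RSS}_\omega}.$$
With probability tending to one, $\sigma_*^2/L^2\le\mathrm{RSS}_\omega\le\sigma_*^2$. By (K1), also with probability tending to one,
$$|\hat v_i-v_{*i}|\le\sigma_*\lambda_{\omega,i}\{8(\log p)/n\}^{1/2}\qquad\text{for all }i.$$
So $n\log(\mathrm{RSS}_{(-i)}/\mathrm{RSS}_\omega)\le8L^2\log p$ for $i\notin j_*$. For $i\in j_*$ and $n\kappa_0\ge32\log p$, (2.3) shows that this statistic is at least $n\log(1+\kappa_0/4)\ge n\kappa_0/5$. The assertion follows.

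*Part 2.* Take $C$ so large that $4\alpha\le\sqrt{\kappa_0}$. Note that $\rho_\theta(\emptyset)=0$. By (2.3), $\rho_\theta(f)\ge\sqrt{\kappa_0}/2$ for every $f\neq\emptyset$.

First we show [F1]. Let $\boldsymbol t\in A(\theta)\cap A(\tilde\theta)$, where the supports are $j$ and $\tilde j$. Put $\rho=\rho_\theta(\tilde j\setminus j)$ and $\tilde\rho=\rho_{\tilde\theta}(j\setminus\tilde j)$, both of which are finite. Both regions (2.4) restrict the least squares fit in $j\cup\tilde j$. Subtracting the two restrictions gives
$$\tilde{\boldsymbol v}-\boldsymbol v=\boldsymbol q+\boldsymbol u,\qquad\boldsymbol q\in2Q_{j\cup\tilde j},\quad\boldsymbol u\in\mathbb R^{j\cup\tilde j},\quad\|\mathbf X\boldsymbol u\|\le(\rho+\tilde\rho)/4 .$$
By (2.3), $|u_i|\ge|\tilde v_i|/2$ on $\tilde j\setminus j$, and $|u_i|\ge|v_i|/2$ on $j\setminus\tilde j$. So $\|\mathbf X\boldsymbol u\|\ge\max(\rho,\tilde\rho)$ by the definition of $\rho$ and $\tilde\rho$. This forces $\rho=\tilde\rho=0$, that is, $j=\tilde j$.

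Next we show [F2]. For $l\ge0$, let $\mathcal F_l=\{f\ne\emptyset:\rho_\theta(f)^2\le2^l\kappa_0\}$. For each $f\in\mathcal F_l$, choose a candidate and a vector $\boldsymbol u$ as in the definition of $\rho_\theta(f)$, with $\|\mathbf X\boldsymbol u\|^2\le2^{l+1}\kappa_0$. Each such $\boldsymbol u$ has at most $2s=m$ nonzero coordinates. Hence Lemma A2 applies with $\Omega=\omega\setminus j$ and $\boldsymbol u_0=\mathbf 0$. Together with (K3), it gives $|\mathcal F_l|\le(p+1)^{512\cdot2^l}$.

If $l$ is the first index with $f\in\mathcal F_l$, then $\rho_\theta(f)^2\ge2^{l-2}\kappa_0$. By Lemma A3(1),
$$P\{\mathbf X\boldsymbol v+\sigma\boldsymbol e\notin A(\theta)\}\le\frac2p+\sum_{l\ge0}\exp\left[2^l\left\{512\log(p+1)-\frac{n\kappa_0}{256L^2}\right\}\right].$$
This tends to zero when $\kappa\ge C(\log n)/n$ with $C$ large. $\square$

### A3. Proof of Theorem 3.2: Sufficiency

Suppose that $\sqrt n\,\kappa\to\infty$, so that $\kappa_0\ge n^{-1/2}$. The definitions give
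$$V_{l-1}=V_l^{9/10},\qquad V_K\le(3p)^{10/9},\qquad 2^K\le C(\log p)^7.$$
In particular, $2^{K+1}\alpha\le\sqrt{\kappa_0}/2$.

*Step 1.* We show that, for every candidate $\theta$ and $0\le l\le K$,
$$\text{the VC dimension of }\mathcal L_l(\theta)\text{ is at most }V_l/3,\qquad\min(1,\|\boldsymbol r_j(\theta)\|^2)\le\eta_l\ \ (j\in\mathcal L_l(\theta)).\tag{A.4}$$
For $l=K$ this is immediate from $V_K\ge3p$. Let $1\le l\le K$. We prove (A.4) for $l-1$.

Take two candidates $\theta_k=(\boldsymbol v^{(k)},\sigma_k)$, $k=1,2$, each within $2^{l-1}$ steps of $(l-1)$-adjacency from $\theta$. Denote their supports by $j_1$ and $j_2$. They are joined by a path of at most $2^l$ such steps. Since $A_{l-1}\subset A_l$, these are also steps of $l$-adjacency. Hence $j_1$ and $j_2$ belong to the family $\mathcal L_l$ of every vertex on the path.

Two consecutive vertices have a common point $\boldsymbol t$ satisfying (2.5) for both. Summing along the path, we obtain
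$$|R_j(\theta_1)-R_j(\theta_2)|\le\bar\tau:=2^{l+1}\tau_l\qquad(j=j_1,j_2),\tag{A.5}$$
$$\boldsymbol v^{(2)}-\hat{\boldsymbol v}_{j_2}(\mathbf X\boldsymbol v^{(1)})=\boldsymbol q+\boldsymbol w,\qquad\boldsymbol q\in2^{l+1}Q_{j_2},\quad\boldsymbol w\in\mathbb R^{j_2},\quad\|\mathbf X\boldsymbol w\|\le2^{l+1}\nu_l.\tag{A.6}$$
Note that $R_j(\theta_k)\ge\sigma_k$, with equality for $j=j_k$. Using (A.5) twice,
$$R_{j_2}(\theta_1)\le\sigma_2+\bar\tau\le R_{j_1}(\theta_2)+\bar\tau\le\sigma_1+2\bar\tau .$$
Therefore
$$\|\boldsymbol r_{j_2}(\theta_1)\|^2\le4L\bar\tau+4\bar\tau^2\le(8L\varepsilon+16\varepsilon^2)\eta_{l-1}.$$
Taking $\theta_1=\theta$ gives the second assertion of (A.4).

Put $\boldsymbol u=\boldsymbol v^{(2)}-\boldsymbol q\in\mathbb R^{j_2}$. By (2.3), $|u_i|\ge|v_i^{(2)}|/2$ on $j_2$. By (A.6), $\mathbf X(\boldsymbol u-\boldsymbol v^{(1)})=\mathbf X\boldsymbol w-\boldsymbol r_{j_2}(\theta_1)$, and these two terms are orthogonal. Hence
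$$\|\mathbf X(\boldsymbol u-\boldsymbol v^{(1)})\|^2\le(8L\varepsilon+20\varepsilon^2)\eta_{l-1}\le\eta_{l-1}/768 .$$
Also $\boldsymbol u-\boldsymbol v^{(1)}\in\mathcal U(\boldsymbol v^{(1)})$. So Lemma A2 applies to $\mathcal L_{l-1}(\theta)$, with $\Omega=\omega$ and $\boldsymbol u_0=\boldsymbol v^{f_0}$. It bounds the VC dimension by $V_{l-1}/3$, which proves (A.4).

Since $V_0/3=e/3<1$, the family $\mathcal L_0(\theta)$ has only one member. This is [F1].

*Step 2.* We show [F2]. Let $\boldsymbol t=\mathbf X\boldsymbol v+\sigma\boldsymbol e$, and let $M=\min(\log p,\sqrt n\,\kappa_0)$, so that $M\to\infty$. Fix $1\le l\le K$, and put $y=\{8V_l(\log p)/n\}^{1/2}$. By (A.4) and (K3), $|\mathcal L_l(\theta)|\le p^{V_l}$.

Apply (K1) and Lemma A3, the latter with $t=MV_l$. Outside an event of probability at most $3p^{-V_l}+Ce^{-MV_l}$, all $j\in\mathcal L_l(\theta)$ satisfy
$$\mathrm{dist}_j(\hat{\boldsymbol v}_j(\sigma\boldsymbol e))\le Ly,\qquad|\boldsymbol r_j(\theta)'\boldsymbol e|\le\|\boldsymbol r_j(\theta)\|y,$$
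$$\left|\boldsymbol e'\mathbf H_j\boldsymbol e-|j|/N\right|\le C\left\{\sqrt{MV_l/n}+y^2(\log p)^2\right\}.$$
The sum of these exceptional probabilities over $l$ tends to zero. It remains to deduce (2.5) from the displayed bounds.

Direct calculation gives
$$\hat R_j(\boldsymbol t)^2-R_j(\theta)^2=\frac{2\sigma\boldsymbol r_j(\theta)'\boldsymbol e-\sigma^2(\boldsymbol e'\mathbf H_j\boldsymbol e-|j|/N)}{1-|j|/N}.$$
The denominator is bounded away from zero because $a<1$. Also $R_j(\theta)\ge\max(1,\|\boldsymbol r_j(\theta)\|)$. Thus, by (A.4),
$$|\hat R_j(\boldsymbol t)-R_j(\theta)|\le C\left\{\min(1,\eta_l^{1/2})\,y+\sqrt{MV_l/n}+y^2(\log p)^2\right\}.\tag{A.7}$$

Write $\eta=\eta_{l-1}$. Since $\eta_l/\eta=V_l^{1/10}\le(3p)^{1/9}$ and $n\kappa_0\ge\sqrt n$, we have
$$y^2=\frac{8V_l^{1/10}\log p}{n\kappa_0}\,\eta\le n^{-1/3}\eta,\qquad y\le Cn^{1/18}(\log p)^{1/2}.$$
The first inequality gives $Ly\le\nu_l$, because $2^l\le C(\log p)^7$. The two inequalities also show that the first and third terms in (A.7) are at most
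$$Cn^{-1/9}(\log p)^3\min(\eta,\eta^{1/2}).$$
This is $o(\tau_l)$ uniformly in $l$.

The second term in (A.7) is at most $y\le n^{-1/6}\eta^{1/2}$. Since $n^{-1/2}\le\kappa_0/M$, it is also at most $M^{-1/2}V_l^{-2/5}\eta$. As $\sup_l2^lV_l^{-2/5}<\infty$ and $M\to\infty$, this term too is $o(\tau_l)$ uniformly in $l$.

Hence (2.5) holds for every $l$, and [F2] follows. $\square$

### A4. Proofs of the Lower Bounds

Fix $\Delta\ge1$. The sign $\pm$ refers to the two groups.

*Theorem 3.1, Part 3.* Let $w\sim\mathrm N(\pm\Delta/2,1)$ and $y_2,\dots,y_p\sim\mathrm N(0,1)$ be independent, and put $h=4\kappa$. In the $i$th model, $2\le i\le p$, set $y_1=w+\sqrt h\,y_i$. Then $j_*=\{1,i\}$, the Mahalanobis distance is $\Delta$, and
$$\kappa_1\ge\kappa_i=\frac{\Delta^2}{1+\Delta^2}\cdot\frac h{1+h}\ge\kappa.$$
The Kullback–Leibler divergence of each model from the model $y_1=w$ is $nh/2\le(\log n)/2$. By Fano's inequality (see Tsybakov 2009), the maximal error probability is at least $1/2-o(1)$. $\square$

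*A common construction.* For Theorems 3.2 and 3.3 we conceal two scores behind many regressors. Dense nuisance coefficients were used to prove non-testability by Bradic et al. (2022).

Let $h>0$ and $\tau\ge1$. Let $B_1,B_2\subset\{3,\dots,p\}$ be either disjoint or equal. Let $y_3,\dots,y_p$ be independent $\mathrm N(0,1)$ variables in both groups, independent of $(w_1,w_2)$. Set
$$y_k=w_k+\sum_{i\in B_k}\gamma_{ki}y_i\quad(k=1,2),\qquad\gamma_{ki}\in[\tau,2\tau],$$
with $\gamma_{ki}=0$ for $i\notin B_k$. Under $\mathrm H_1$, let $w_1\sim\mathrm N(\pm\Delta/2,1)$ and $w_2=w_1+\sqrt h\,\zeta$, where $\zeta$ is an independent standard normal variable. Under $\mathrm H_2$, the roles of $w_1$ and $w_2$ are exchanged.

Under $\mathrm H_1$, we have $\boldsymbol\delta=\Delta(1,1,0,\dots,0)'$ and
$$\boldsymbol y'\boldsymbol\Sigma^{-1}\boldsymbol y=w_1^2+(w_2-w_1)^2/h+\sum_{i\ge3}y_i^2.$$
Hence $\boldsymbol\beta'\boldsymbol y=\Delta w_1$, the Mahalanobis distance is $\Delta$, and $j_*=\{1\}\cup B_1$. Further, $(\boldsymbol\Sigma^{-1})_{11}=1+1/h$. For $i\in B_1$,
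$$(\boldsymbol\Sigma^{-1})_{ii}=\gamma_{1i}^2+(\gamma_{1i}-\gamma_{2i})^2/h+1\le\gamma_{1i}^2(1+1/h+\tau^{-2}).$$
The same calculation applies to $\mathrm H_2$, where $j_*=\{2\}\cup B_2$. In both cases
$$\kappa_i\ge\frac{\Delta^2}{1+\Delta^2}\cdot\frac1{1+1/h+\tau^{-2}}\qquad(i\in j_*).\tag{A.8}$$

Give the $\gamma_{ki}$, $i\in B_k$, independent uniform priors on $[\tau,2\tau]$. Let $\boldsymbol\Xi_k$ be the $n\times|B_k|$ matrix of observations on $B_k$, and let $\boldsymbol\Pi_k$ project onto its column space. Let $\boldsymbol w_k$ be the $n$-vector of values of $w_k$. The observed column for $y_k$ is
$$(\mathbf I-\boldsymbol\Pi_k)\boldsymbol w_k+\boldsymbol\Xi_k(\boldsymbol\gamma_k+\boldsymbol\Xi_k^+\boldsymbol w_k),$$
where $\boldsymbol\Xi_k^+$ is the Moore–Penrose inverse.

Translating $\boldsymbol\gamma_k$ by a vector $\boldsymbol x$ changes its law by at most $\|\boldsymbol x\|_1/\tau$ in total variation. So, for fixed $n$, deleting the terms $\boldsymbol\Xi_k^+\boldsymbol w_k$ changes each of the two mixture laws by an amount that tends to zero as $\tau\to\infty$. After this deletion, the data depend on $(\boldsymbol w_1,\boldsymbol w_2)$ only through
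$$\big((\mathbf I-\boldsymbol\Pi_1)\boldsymbol w_1,\ (\mathbf I-\boldsymbol\Pi_2)\boldsymbol w_2\big).\tag{A.9}$$
All the other ingredients have the same law under both hypotheses.

*Theorem 3.3.* Take $B_1=B_2$ of size $n$. Choose $\Delta\ge1$ with $\Delta^2/(1+\Delta^2)>\kappa$. By (A.8), all the models lie in $\mathcal P(s,\kappa)$ when $h$ and $\tau$ are large. Since $\boldsymbol\Pi_k=\mathbf I$, the vector (A.9) vanishes. Thus the total variation distance between the two mixtures tends to zero as $\tau\to\infty$. Their true subsets differ, which proves the theorem. $\square$

*Theorem 3.2: necessity.* Suppose that $\sqrt n\,\kappa$ is bounded along a subsequence. Take $h=4\kappa$, and take $B_1,B_2$ disjoint, each of size $q=\min(s,\lfloor p/2\rfloor)-1$. By (A.8), the models lie in $\mathcal P(s,\kappa)$ for all $\tau\ge1$. In region II, $1/2<\lim q/n<1$.

Let $\mathbf N_k$ have orthonormal columns spanning the range of $\mathbf I-\boldsymbol\Pi_k$, and put $\boldsymbol\Omega=(\mathbf N_1,\mathbf N_2)'(\mathbf N_1,\mathbf N_2)$. The two ranges are independent uniformly distributed subspaces of dimension $n-q$. They can be generated by the two halves of an $n\times2(n-q)$ standard normal matrix. The smallest eigenvalue of $\boldsymbol\Omega$ is then at least the squared ratio of the smallest to the largest singular value of that matrix.

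Since $\lim2(n-q)/n<1$, (K2) bounds the smallest singular value below by a multiple of $\sqrt n$. The largest is at most $3\sqrt n$ with probability tending to one (Davidson and Szarek 2001). Hence $\boldsymbol\Omega\ge\varepsilon_2\mathbf I$ with probability tending to one, for a constant $\varepsilon_2>0$.

Given $\boldsymbol\Xi_1$ and $\boldsymbol\Xi_2$, the vector formed by $\mathbf N_1'\boldsymbol w_1$ and $\mathbf N_2'\boldsymbol w_2$ is normal, with the same mean under both hypotheses. Its covariance matrix is
$$\boldsymbol\Omega_1=\boldsymbol\Omega+h\,\mathrm{diag}(\mathbf 0,\mathbf I)\ \text{ under }\mathrm H_1,\qquad\boldsymbol\Omega_2=\boldsymbol\Omega+h\,\mathrm{diag}(\mathbf I,\mathbf 0)\ \text{ under }\mathrm H_2 .$$
When $\boldsymbol\Omega\ge\varepsilon_2\mathbf I$, the sum of the two Kullback–Leibler divergences between these laws is
$$\tfrac12\mathrm{tr}\{(\boldsymbol\Omega_2^{-1}-\boldsymbol\Omega_1^{-1})(\boldsymbol\Omega_1-\boldsymbol\Omega_2)\}\le\frac{nh^2}{2\varepsilon_2^2},$$
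which is bounded along the subsequence.

The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$, where KL is either divergence (Tsybakov 2009, Lemma 2.6). Now choose $\tau=\tau_n$ so large that the deletion leading to (A.9) has effect $o(1)$. The maximal error probability of every criterion then stays bounded away from zero along the subsequence. $\square$

### A5. Proofs of Theorem 4.1 and Corollary 5.1

*Theorem 4.1.* Let $q=\lfloor\min(s,n)/4\rfloor$ and $a_0=\lim q/n\in(0,1/4]$. Use the model $\mathrm H_1$ of Section A4 with $\Delta=\tau=1$, $h=4\kappa$, $|B_1|=q-1$ and $B_2=\emptyset$. It belongs to $\mathcal P(s,\kappa)$ by (A.8), and $|j_*|=q$.

For a fixed $j$, the statistic $g^2D_j^2/(n-2)$ is distributed as a ratio $\chi^2_{|j|}(g^2\Delta_j^2)/\chi^2_{n-|j|-1}$ of independent variables (Fujikoshi and Sakurai 2018, Lemma A1). Since $\Delta_{\{2\}}^2=1/(1+h)\to1$, we have, in probability,
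$$\mathrm{RSS}_{j_*}\to\frac{1-a_0}{1+k_1k_2},\qquad\mathrm{RSS}_{\{2\}}\to\frac1{1+k_1k_2}.$$

Arrange $2(q-1)$ of the remaining pure noise variables in pairs. Starting from $\{2\}$, add from each pair in turn the variable that reduces RSS more. When the current size is $l$, this multiplies RSS by $1-Y_l$. Here $Y_l$ is the maximum of two independent $\mathrm{Beta}(1/2,(N-l-1)/2)$ variables, and the $Y_l$ are independent.

Uniformly in $l<q$, we have $\mathrm{Var}(Y_l)=O(n^{-2})$ and $\mathrm EY_l=(\vartheta+o(1))/(N-l)$. The constant $\vartheta>1$ is the expected maximum of two independent $\chi_1^2$ variables. Hence
$$\prod_{l<q}(1-Y_l)\le\exp\Big(-\sum_{l<q}Y_l\Big)\to(1-a_0)^\vartheta<1-a_0$$
in probability. The resulting subset has size $q$, and its RSS is smaller than that of $j_*$ with probability tending to one. $\square$

*Corollary 5.1.* Condition on the responses, and let $g^2$ be their centered sum of squares. An orthogonal transformation gives a matrix $\mathbf X_0$ with the same law as in Section 2. The proofs of the upper bounds use the group sizes only through $g^2\asymp n$, which now holds with probability tending to one. In the lower bounds, replace the mean $\pm\Delta/2$ by $\Delta y_0$. The law of $y_0$ is the same in all the models, so the arguments are unchanged. $\square$

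## References

[1] Bartlett, P. and Shawe-Taylor, J. (1999). Generalization performance of support vector machines and other pattern classifiers. In *Advances in Kernel Methods*, 43–54, MIT Press.

[2] Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.*, **42**, 273–325.

[3] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[4] Bradic, J., Fan, J. and Zhu, Y. (2022). Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.*, **50**, 615–639.

[5] Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

[6] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, 317–366, North-Holland.

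[7] Donoho, D. L. and Elad, M. (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proc. Natl. Acad. Sci. USA*, **100**, 2197–2202.

[8] Fujikoshi, Y. and Sakurai, T. (2018). Consistency of test-based criterion for selection of variables in high-dimensional two group-discriminant analysis. Technical Report TR18-04, Hiroshima Statistical Research Group.

[9] Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.

[10] Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.*, **53**, 217–288.

[11] Haussler, D. (1995). Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, **69**, 217–232.

[12] Ingster, Y. I., Tsybakov, A. B. and Verzelen, N. (2010). Detection boundary in sparse regression. *Electron. J. Stat.*, **4**, 1476–1526.

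[13] Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

[14] Kolar, M. and Liu, H. (2015). Optimal feature selection in high-dimensional discriminant analysis. *IEEE Trans. Inform. Theory*, **61**, 1063–1083.

[15] Milman, V. D. and Schechtman, G. (1986). *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer.

[16] Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. In *Proceedings of the 33rd Conference on Learning Theory*, PMLR **125**.

[17] Nishii, R., Bai, Z. D. and Krishnaiah, P. R. (1988). Strong consistency of the information criterion for model selection in multivariate analysis. *Hiroshima Math. J.*, **18**, 451–462.

[18] Oda, R., Suzuki, Y., Yanagihara, H. and Fujikoshi, Y. (2020). A consistent variable selection method in high-dimensional canonical discriminant analysis. *J. Multivariate Anal.*, **175**, 104561.

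[19] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[20] Wainwright, M. J. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting. *IEEE Trans. Inform. Theory*, **55**, 5728–5741.
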